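# MINIMUM DELAY ROUTING IN MARKOVIAN NETWORKS: UNDECIDABILITY AND A TWO-STATE DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study routing with least expected delay in directed networks whose link delays are governed by independent Markov chains, each observed only at its own node. Orda, Rom and Sidi proved that the finite-horizon problem is NP-Hard. We show that the infinite-horizon problem cannot be solved by any algorithm.

Fix any irreducible, positively correlated two-state chain with rational transition probabilities. Even when all nodes carry this chain, no algorithm finds the first move of an optimal policy. For zero or negative correlation, an optimal policy can be found in polynomial time. If memoryless nodes are also allowed, the negative result holds for every rational, ergodic, reversible chain with an eigenvalue in $(0,1)$. The positive result extends to a larger class of networks, which includes those with nodal delays.

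## I. INTRODUCTION

A message in a dynamic network usually knows the present delays only of the links that leave its current node. About other links it has statistics, and perhaps some aging measurements. A basic question is whether the best use of this information can be computed.

Orda, Rom and Sidi [1] posed this question for networks in which every node has its own Markov chain. They proved that finding an optimal policy with a bounded number of stages is NP-Hard, by a reduction whose chains never change state. For the unrestricted problem, called *DM*, they argued informally that the infinite horizon makes it intractable. They also gave a polynomial solution for nodal delays and an approximation algorithm for rapidly converging chains.

Several related models have been analyzed. Efficient algorithms are known for acyclic networks [2,3] and for memoryless links [3,4]. In [5,6] the links are random but do not change during the trip, and in [7] this Canadian traveler problem is shown to be PSPACE-complete. That is the strongest lower bound known to us for independent, locally observed links, and it concerns a decidable problem. In [8] the links have a finite memory and the traveler sees the whole network. In [9] general partially observed decision processes are shown to be undecidable. There, the decisions control a hidden process whose transition matrices are part of the input. In routing, the decisions have no effect on the chains.

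In this paper we show that *DM* is unsolvable even when the chain is fixed in advance. Throughout, transition probabilities are rational, delays are positive integers, and the chains are irreducible and start in steady state. Theorem 1 applies to every aperiodic reversible chain with an eigenvalue in $(0,1)$, in networks whose other nodes are memoryless. Theorem 2 removes the memoryless nodes when the chain has two states. The correlation may be arbitrarily weak, so rapid convergence does not help in finding an exact optimum. In the other direction, Theorem 3 extends the nodal-delay theorem of [1] to networks that also contain *non-persistent* nodes. Together, these results classify all irreducible two-state chains.

Some of our ideas have earlier sources. The coding of counters as prime exponents is due to Minsky [10]. Storing counters in clocks and charging for simulation errors is familiar from weighted timed games [11,12], where an opponent checks the simulation. Our model has neither an opponent nor clock tests. Our criterion on the chains was suggested by the stopping rules of Lovász and Winkler [13], and the node-by-node accounting in Theorem 3 resembles Weber's treatment of bandits [14].

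Section II describes the model, and Section III states the negative results. Section IV gives the construction behind them. Section V treats the tractable networks. The longer proofs are collected in the Appendix.

## II. THE MODEL

We use the model of [1]. The network is a directed graph with a source $v_s$ and a destination $v_d$ that is reachable from every node. Time is slotted. Every node carries a finite irreducible Markov chain with a rational transition matrix. The chains are independent and stationary. When node $u$ is in state $x$, link $(u,v)$ has a positive integer delay $d_{uv}(x)$.

A traveler at $u$ measures the state of $u$ only. He then takes an outgoing link or waits for one slot, and measures again. A *policy* chooses each decision as a function of the entire history. The least expected delay from $v_s$ to $v_d$ is the *value* of the network. It is attained, because the policies form a compact product of finite sets, on which the expected delay is lower semicontinuous. An optimal policy remains optimal after every history of positive probability.

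Consider a node with matrix $P$ and stationary vector $\pi$. Its *age* is the time since it was last measured. If the last measurement was $x$ and the age is $a$, then by independence its state has law $P^a(x,\cdot)$ given the history. A node that was never measured has age $\infty$, and its state has law $\pi$.

A chain is *memoryless* if all rows of $P$ are equal. It is *reversible* if $\pi_xP(x,y)=\pi_yP(y,x)$ for all $x,y$. For a two-state chain, the second eigenvalue $\lambda=1-p_{12}-p_{21}$ is the correlation between successive states.

## III. PROBLEM FORMULATION AND COMPUTABILITY ANALYSIS

Problem *DM* asks for an optimal policy. A policy may be an infinite object, so for the negative results we ask for much less.

- *The first move problem (FM).* Given a network and the state measured at its source, find a decision with which some optimal policy begins.

An example shows why the sign of the correlation matters. Suppose that every node has a link to the destination that is fast half of the time, and that the traveler has just found it slow. If $\lambda=0.1$, waiting one slot produces a fast link with probability $0.45$, whereas a new node offers one with probability $0.5$. The traveler has a reason to keep moving, and in a finite network he must then revisit nodes. A node that was slow $a$ slots ago is fast with probability $(1-\lambda^a)/2$, so the ages, which are unbounded integers, enter his decisions. If $\lambda=-0.1$, waiting succeeds with probability $0.55$, and the reason to move disappears.

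To express this for general chains, define

$$C_t(x,y)=\sum_{s=1}^{t}\bigl(P^s(x,y)-\pi_y\bigr).$$

This is the expected surplus of visits to $y$ in the $t$ slots after measuring $x$. For an aperiodic chain the limit $C_\infty$ exists.

**Theorem 1:** Fix a rational, irreducible, aperiodic, reversible chain $P$ such that $C_\infty(x,y)<0$ for some $x\ne y$. The last condition holds whenever $P$ has an eigenvalue in $(0,1)$. Then no algorithm solves *FM* on the networks in which every node either carries $P$ or is memoryless. Deciding whether a given first decision is optimal is complete for the complements of recursively enumerable sets. Both statements hold with delays bounded by a constant that depends only on $P$.

**Proof:** See Section IV. □

**Theorem 2:** Fix a rational irreducible two-state chain $P$ with $\lambda>0$. The conclusions of Theorem 1 hold for the networks in which *every* node carries $P$.

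**Proof:** See the Appendix. □

## IV. NETWORKS THAT SIMULATE COUNTER MACHINES

Fix $P$ as in Theorem 1. We first build networks in which an optimal policy is described by a single infinite walk. We then make the cost of visiting a node a prescribed function of its age. Finally, we choose these functions so that the best walk executes a counter machine.

**Lemma 1:** There are a state $o$ and a rational vector $w$ such that

$$\pi w=0,\qquad w(o)=1,\qquad (w-Pw)(x)<1\ \text{ for all }x,$$

and such that the following holds. Put $\gamma=\pi_o$, $\rho=1-\gamma$ and

$$q(a)=P^a(o,o),\qquad \beta(a)=\frac{q(a)-\gamma}{\rho},\qquad \omega(a)=(P^aw)(o).$$

Then $\beta(a)>0$ for even $a$. Moreover, for some $\lambda\in(0,1)$, both $\beta(a)/\lambda^a$ and $\omega(a)/\lambda^a$ have finite nonzero limits as $a\to\infty$ through even values.

**Proof:** See the Appendix. □

We put $q(\infty)=\gamma$ and $\beta(\infty)=\omega(\infty)=0$. Choose $\eta\in(0,1)$ so small that

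$$r\,(w-Pw)(x)\le 1-\eta\quad\text{for all }x\text{ and all }r\in[-\eta,1+\eta]. \tag{1}$$

Let $\delta=\rho\eta/20$. Choose $g$ so that $|(P^aw)(x)|\le\delta$ and $P^a(x,o)\le1-\rho/2$ for all $x$ and all $a\ge g$.

A *relay network* has a *core*, which is a directed graph that contains the source, has no sinks, and has no cycle shorter than $g$. Each core node $u$ carries $P$ and has two parameters, $\varphi_u$ and $r_u\in[-\eta,1+\eta]$. For every core link $(u,v)$ we require

$$\tau_{uv}:=1+\varphi_v-r_v-\varphi_u\in[0,\delta].$$

Put $\Phi(u,x)=\varphi_u-r_u+r_uw(x)$. Core links have delay 1 in state $o$. For each state $x\ne o$, node $u$ has an *exit link* with delay 1 in state $x$. This link leads, with no way back, to a private subnetwork that ends at $v_d$ and has value $\Phi(u,x)-1$. In all other states, core links and exit links have a large delay $D$.

**Lemma 2:** Let $D$ be sufficiently large in terms of $\max|\Phi|$. Then every optimal policy follows a fixed infinite walk $u_0=v_s,u_1,\ldots$ in the core until it first measures a state other than $o$, and then takes the exit link of that state. For any such walk, with ages $a_t$ and optimal travel after the exit, the expected delay is

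$$\varphi_{u_0}-r_{u_0}+\sum_{t\ge1}\Bigl(\prod_{j<t}q(a_j)\Bigr)\bigl(\tau_{u_{t-1}u_t}+r_{u_t}\omega(a_t)\bigr). \tag{2}$$

**Proof:** See the Appendix. □

We now describe the machine. It has two counters, both initially zero. An instruction increments a counter, or tests a counter and decrements it if it is positive, or accepts, or rejects. Accepting and rejecting instructions repeat forever. We use two classical facts [10,15]. The set of accepting machines is a complete recursively enumerable set. No algorithm that always halts separates the accepting machines from the rejecting ones.

If the counters hold $n_1,n_2$ after $n$ steps, their *code* is $2^{n_1}3^{n_2}7^{n+2}$. The initial code is 49, and each step multiplies the code by one of

$$7/3,\quad 7/2,\quad 7,\quad 14,\quad 21.$$

A *control state* $i$ consists of an instruction, a residue modulo 6, and a *tag* modulo 4. The residue is that of the code, and it tells which counters are zero. Hence $i$ determines the multiplier $\mu_i$ and the next instruction. Let $\mathrm{next}(i,j)$ be the control state with that next instruction, residue $j$, and the next tag. The initial state $i_1$ has the first instruction, residue 1 and tag 1. Put

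$$k_i=42+42/\mu_i\in\{60,54,48,45,44\}.$$

The *control graph* $H$ has three kinds of vertices: idle vertices, guards and clocks. The clocks are $Y_0$, $Y_1$, and one vertex $X_i$ for each control state. A *call* to a clock is a new guard with an edge to the clock, an edge back from the clock, and an edge to a successor. The graph is assembled as follows.

1. Each control state $i$ has a directed *ring* of idle vertices $(i,j)$, $j\in\mathbb Z_6$, with edges from $(i,j)$ to $(i,j+1)$.
2. From $(i,j)$ there is also a sequence of three calls, which leads to $(i',4)$, where $i'=\mathrm{next}(i,j)$. The calls are to $X_i$, $Y_p$ and $X_{i'}$, in this order, where $p$ is the parity of the tag of $i$.
3. Walks begin at the start of a *preamble*, which leads to $(i_1,4)$. It consists of a call to $Y_1$, a path of 46 idle vertices, a call to $Y_0$ and a call to $X_{i_1}$.

The graph $H$ has no self-loops, and its only cycles of length two join a guard to its clock. Let $\theta=1$ on the edges that leave a clock and on the edges from a guard to its successor. Let $\theta=0$ on all other edges.

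Each vertex $v$ of $H$ will become a path of $L$ core nodes with parameters $r_{v,1},\ldots,r_{v,L}$. We write $G_v(q)=\sum_j r_{v,j}q^{j-1}$. The next lemma supplies these parameters. It allows each clock $X_i$ to be given a factor $c_i\in\{1,2\}$.

**Lemma 3:** There are an integer $L\ge g$, a rational $\kappa\in(0,\delta]$, numbers $0<\sigma\le1/4$ and $0<z\le\sigma^{10}$, and rationals $r_{v,j}\in[-\eta,1+\eta]$ such that the following hold for all $a\in\{2,3,\ldots,\infty\}$.

(a) The number $s(a):=q(aL)^L$ lies in $[\sigma,1/2]$.

(b) $G_v(1)=L-\kappa$ for guards, and $G_v(1)=L$ for other vertices.

(c) The function $f_v(a):=\omega(aL)\,G_v(q(aL))/\kappa$ has the form

$$f_v(a)=b_v\mathbf 1_{a=2}+h_v(a)+\varepsilon_v(a),$$

where $b_v$ and $h_v$ are as follows.

| $v$ | $b_v$ | $h_v(a)$ |
|---|---|---|
| idle | $0$ | $0$ |
| guard | $-1-s(2)$ | $0$ |
| $Y_0,Y_1$ | $2$ | $-z^{42a}$ times a factor in $[\frac12,2]$ |
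| $X_i$ | $2$ | $c_iz^{k_i(a+6)+1}$ times a factor in $[\frac12,2]$ that does not depend on $c_i$ |

The errors satisfy $|\varepsilon_v(a)|\le z^{1000a}$ and $\varepsilon_v(2)=0$. For idle $v$ we also have $\varepsilon_v(6)=0$.

The constants depend only on $P$. The polynomial $G_v$ depends only on $P$, the row of the table and, for $X_i$, the pair $(k_i,c_i)$.

**Proof:** See the Appendix. □

Replace each $v$ by a path $(v,1),\ldots,(v,L)$, and each edge $(v,v')$ by a link from $(v,L)$ to $(v',1)$. Take a large integer $\Phi_0$. Let $\varphi_{v,0}$ be $\Phi_0-\kappa$ for clocks and $\Phi_0$ for other vertices, and put

$$\varphi_{v,j}=\varphi_{v,j-1}-1+r_{v,j}\qquad(1\le j\le L).$$

Then $\tau=0$ inside each path. By (b), $\varphi_{v,L}$ is $\Phi_0$ for idle vertices and $\Phi_0-\kappa$ for the others. The link that replaces $(v,v')$ therefore has $\tau=\varphi_{v',0}-\varphi_{v,L}=\kappa\theta(v,v')$.

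The private subnetworks must have prescribed rational values, which are at least 1 when $\Phi_0$ is large. Any such value is realized by one memoryless node whose only link leads to $v_d$, with a delay that takes two consecutive integer values. Waiting at that node is useless. We have thus built a relay network.

Walks in its core correspond to walks $v_0,v_1,\ldots$ in $H$. From now on, ages are counted in steps of $H$. When $v$ is visited at age $a$, each of its $L$ nodes was last measured $aL$ slots earlier. Hence (2) equals $\Phi_0-1+\kappa J$, where

$$J=\sum_{t\ge1}S_t\bigl(\theta(v_{t-1},v_t)+f_{v_t}(a_t)\bigr),\qquad S_t=\prod_{j<t}s(a_j). \tag{3}$$

A clock is shared by many guards, so a walk could use it to jump to another part of $H$. Call a walk *regular* if it performs every call in the order guard, clock, same guard, successor.

**Lemma 4:** Every walk that minimizes $J$ is regular. On regular walks, $J=\sum_{t\ge1}S_t\zeta_t$, where $\zeta_t=h_{v_t}(a_t)+\varepsilon_{v_t}(a_t)$.

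**Proof:** See the Appendix. □

After the preamble, a regular walk consists of *phases*. A phase visits one or more ring vertices and then spends nine steps on three calls, unless it stays in the ring forever. Let $T_n\ge10$ be the length of phase $n$. Let $T_0=49$, the distance between the visits to $Y_1$ and $Y_0$ in the preamble. Rings are entered at position 4, so a phase of length $T_n$ leaves its ring at position $T_n \bmod 6$. This is the residue stored in the next control state.

The only freedom left is the choice of the lengths. At the end of phase $n$, clock $X_i$ charges about $z^{k_iT_n+1}$ and clock $Y_p$ refunds about $z^{42(T_{n-1}+T_n)}$. Both amounts decrease with $T_n$, and the charge decreases faster. The best time to leave is the first at which the refund exceeds the charge, namely $T_n=\mu_iT_{n-1}$. The next lemma shows that later phases cannot overturn this choice.

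**Lemma 5:** Exactly one walk minimizes $J$, and it does not depend on the factors $c_i$. In this walk, $T_n$ is the code after $n$ steps of the machine, and the control state of phase $n$ holds the instruction of step $n$.

**Proof:** See the Appendix. □

**Proof of Theorem 1:** Suppose first that $Pf=\alpha f$ with $f\ne0$ and $0<\alpha<1$. Then $\pi f=0$, so $f$ has a positive maximum, say at $x$. The rows of $C_\infty$ sum to zero, and therefore

$$\sum_{y\ne x}C_\infty(x,y)\bigl(f(y)-f(x)\bigr)=\frac{\alpha}{1-\alpha}f(x)>0.$$

Hence some $C_\infty(x,y)$ with $y\neq x$ is negative, as claimed.

Given a machine, build two copies $\mathcal A$ and $\mathcal R$ of the relay network, sharing only the destination. In $\mathcal A$, let $c_i=2$ exactly for the rejecting control states. In $\mathcal R$, let $c_i=2$ exactly for the accepting ones. Add a source with a link of constant delay 1 to the start of each copy. Waiting at the source is useless, so the optimal first moves are the moves to a copy of least value.

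For fixed $P$, the construction uses only a fixed finite list of paths and private subnetworks. It is therefore effective, and its delays are bounded.

By Lemma 5, the same walk is optimal in both copies. Doubling $c_i$ strictly increases $f_{X_i}(a)$ at every finite age $a\ge2$, because

$$\tfrac12z^{60(a+6)+1}>2z^{1000a}.$$

If the machine accepts, the walk visits the clock of an accepting state at a finite age, and never visits the clock of a rejecting state. The only optimal first move is then to $\mathcal A$. If the machine rejects, the only optimal first move is to $\mathcal R$. If it does neither, the values are equal. An algorithm for *FM* would thus separate the accepting machines from the rejecting ones, which is impossible. Also, the move to $\mathcal R$ fails to be optimal exactly when the machine accepts.

It remains to show that non-optimality is recursively enumerable. Let $V$ be the optimal expected delay given the measured state, with or without a prescribed first decision. Let $V_n$ be the corresponding optimum when only the first $n$ decisions are charged. This is a computable rational. A policy that attains $V_n$ is still traveling after $n$ decisions with probability at most $V_n/n$. If $M$ bounds the delay of every simple path, then $V_n\le V\le V_n(1+M/n)$. Hence $V$ can be computed to any accuracy, and a strict inequality between two such numbers is eventually detected. □

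The phase lengths in Lemma 5 grow without bound. A policy with finite memory produces an eventually periodic walk as long as it measures $o$. Consequently, no policy with finite memory is optimal in these networks.

## V. NETWORKS WITH NON-PERSISTENT OR NODAL DELAYS

Call a node *non-persistent* if its chain satisfies $C_t(x,y)\ge0$ for all $t\ge1$ and all $x\ne y$. Memoryless nodes are non-persistent. For a two-state chain we have $C_t(x,y)=-\pi_y(\lambda+\cdots+\lambda^t)$, so the condition holds exactly when $\lambda\le0$.

Following [1], node $u$ has *nodal delays* if $d_{uv}(x)=d_u(x)+d_{uv}$ for all its outgoing links. Its chain may be arbitrary. We normalize $\min_xd_u(x)=0$, so that $d_{uv}\ge1$.

**Lemma 6:** Let $P$ be the chain of a non-persistent node, and let $F$ satisfy $\Delta:=F-PF\le1$. Then for all $x$ and all $t\ge1$, both $F(x)-(P^tF)(x)$ and $F(x)-\pi F$ are at most $1-\pi_x(1-\Delta(x))$.

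**Proof:** Put $\nu(y)=\sum_{s=0}^{t-1}P^s(x,y)-(t-1)\pi_y$. These numbers sum to 1, and $\nu(y)=C_{t-1}(x,y)\ge0$ for $y\ne x$. The expected number of visits to $x$ in $t$ slots is largest when the chain starts at $x$. It is then at least $t\pi_x$, so $\nu(x)\ge\pi_x$. Since $\pi\Delta=0$,

$$F(x)-(P^tF)(x)=\sum_y\nu(y)\Delta(y)\le1-\pi_x(1-\Delta(x)).$$

The Cesàro averages of $P^tF$ tend to $\pi F$, which gives the second bound. □

Consider an auxiliary problem in which the state of a node is drawn anew from its stationary law at every arrival. Its optimality equations are

$$W(u,x)=\min\Bigl\{1+\sum_yP_u(x,y)W(u,y),\ \ \min_v\bigl[d_{uv}(x)+\bar W(v)\bigr]\Bigr\}. \tag{4}$$

Here $P_u$ is the matrix of $u$, $\bar W(v)$ is the stationary mean of $W(v,\cdot)$, and $\bar W(v_d)=0$. This is a finite decision problem with positive costs, in which some policy surely terminates. By [16], the equations have a unique solution, and any choice of minimizers is an optimal policy for the auxiliary problem. The solution is the largest one of the corresponding linear inequalities, so linear programming finds it in polynomial time.

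**Theorem 3:** Suppose that every node is non-persistent or has nodal delays. Then the policy that follows a minimizer in (4), and waits whenever waiting is a minimizer, is optimal for *DM*. It never returns to a node that it has left, and it can be computed in polynomial time.

**Proof:** For a node with nodal delays, put $K(u)=\min_v[d_{uv}+\bar W(v)]$. Waiting is not a minimizer at a state that minimizes $W(u,\cdot)$. Hence $\bar W(u)\ge\min_xW(u,x)\ge K(u)$.

We first show that every move of the policy, from $u$ in state $x$ to $v$, decreases $\bar W$. If $u$ has nodal delays, then $\bar W(v)=K(u)-d_{uv}<\bar W(u)$. If $u$ is non-persistent, apply Lemma 6 to $F=W(u,\cdot)$. Waiting is not a minimizer, so $\Delta(x)<1$, and $\bar W(v)\le W(u,x)-1<\bar W(u)$. Thus the policy never returns to a node. It behaves exactly as in the auxiliary problem, and its expected delay is $\bar W(v_s)$.

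Now take any policy with finite expected delay. For $u\ne v_d$, let $I_u$ indicate that $u$ is visited. Let $D_u$ be the total delay of the decisions made at $u$, and let $u^+$ be the node entered on the last departure from $u$. We claim that

$$E[D_u]\ge E\bigl[I_u\max\{0,\bar W(u)-\bar W(u^+)\}\bigr]. \tag{5}$$

Let $u$ be non-persistent, and let $x_1,\ldots,x_N$ be all the measurements made there. Put $Z_0=1+\bar W(u)$ and $Z_n=n+W(u,x_n)$. The traveler commits to each measurement before he sees its outcome. Given the history at that point, $Z_n-Z_{n-1}$ has mean zero for $n=1$, and nonnegative mean for $n>1$ by Lemma 6. The increments are bounded and $E[N]<\infty$. Summing them gives

$$E[I_u(N-1)]\ge E\bigl[I_u(\bar W(u)-W(u,x_N))\bigr]. \tag{6}$$

When $u$ is visited, $D_u\ge N-1+d_{uu^+}(x_N)$. Therefore

$$E[D_u]\ge E\bigl[I_u\bigl(\bar W(u)-W(u,x_N)+d_{uu^+}(x_N)\bigr)\bigr].$$

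The inner expression is nonnegative by Lemma 6, and it is at least $\bar W(u)-\bar W(u^+)$ by (4). This proves (5) for such $u$.

Let $u$ have nodal delays, and let $x_1,\ldots,x_N$ be the measurements of the *first* stay at $u$. They are one slot apart, so (6) now follows directly from (4). We have $W(u,x_N)\le d_u(x_N)+K(u)$ and $D_u\ge N-1+d_u(x_N)+d_{uu^+}$. Hence

$$E[D_u]\ge E\bigl[I_u\bigl(\bar W(u)-K(u)+d_{uu^+}\bigr)\bigr].$$

The inner expression is again nonnegative and at least $\bar W(u)-\bar W(u^+)$, which proves (5).

Along $v_s,v_s^+,v_s^{++},\ldots$ the times of last departure increase. These nodes are therefore distinct, and with probability one the sequence ends at $v_d$. The differences $\bar W(u)-\bar W(u^+)$ along it add up to $\bar W(v_s)$. Summing (5) over all nodes shows that the expected delay is at least $\bar W(v_s)$. □

**Corollary:** Let $P$ be rational and irreducible.

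1. Suppose that $P$ has two states and that all nodes carry $P$. Then *DM* is solvable in polynomial time if $\lambda\le0$, and *FM* is unsolvable if $\lambda>0$.
2. Suppose that $P$ is reversible with no negative eigenvalue, and that every node carries $P$ or is memoryless. Then *DM* is solvable in polynomial time if $P$ is memoryless, and *FM* is unsolvable otherwise.

**Proof:** Part 1 combines Theorems 2 and 3. In part 2, $P$ is aperiodic and diagonalizable, so it is memoryless or has an eigenvalue in $(0,1)$. Apply Theorem 3 or Theorem 1. □

## VI. CONCLUSION

For two-state chains, the sign of the correlation determines whether minimum delay routing is polynomial or unsolvable. The difficulty comes from the ages of old measurements, which can store an unbounded computation however quickly their influence decays. It concerns exact optimality on an infinite horizon. The value can still be approximated to any accuracy, and the finite-horizon problems of [1] are decidable.

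Several questions remain open. For more than two states, our criteria do not cover all chains, and we do not know whether the memoryless nodes of Theorem 1 can always be removed. Our reduction compares the values of two networks, and it does not settle the comparison of one value with a given rational number.

## APPENDIX

### Proof of Lemma 1

Choose $o\ne y$ with $C_\infty(o,y)<0$. Let $e$ be the vector $1-\mathbf 1_y/\pi_y$, and let $U=\sum_{s\ge0}P^se$. Then $U-PU=e\le1$ and $\pi U=0$. These equations determine $U$, so it is rational. Also $U(o)=1-C_\infty(o,y)/\pi_y>1$. Hence $w=U/U(o)$ has the first three properties.

By reversibility, $P$ has real eigenvectors $f_i$ that are orthonormal for the inner product weighted by $\pi$. Omit the constant one. The remaining eigenvalues satisfy $|\lambda_i|<1$, and

$$\beta(a)=\frac\gamma\rho\sum_i f_i(o)^2\lambda_i^a,\qquad \omega(a)=\sum_i f_i(o)\langle f_i,w\rangle\lambda_i^a .$$

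Let $\lambda$ be the largest $|\lambda_i|$ with $f_i(o)\ne0$. If $\lambda=0$, then $\omega(1)=0$ and $(w-Pw)(o)=1$, a contradiction. So $\lambda>0$. Along even $a$, it follows that $\beta(a)$ is positive, $\beta(a)/\lambda^a$ has a positive limit, and $\omega(a)/\lambda^a$ has a finite limit.

If the last limit is zero, replace $w$ by $(1-\epsilon)w+\epsilon(\mathbf 1_o-\gamma)/\rho$ for a small rational $\epsilon>0$. This preserves the first three properties and replaces $\omega$ by $(1-\epsilon)\omega+\epsilon\beta$. □

### Proof of Lemma 2

A private subnetwork is unmeasured when it is entered, so we may replace it by a terminal cost equal to its value. Give the traveler potential $\Phi(u,x)$ at $u$ in state $x$, and potential 0 after he exits. The *excess* of a decision is its cost plus the expected change in potential. For a policy of finite expected delay, the expected remaining cost equals the present potential plus the expected sum of the remaining excesses.

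There are three kinds of decisions.

- Taking the exit link of the measured state has excess 0.
- Taking a core link $(u,v)$ in state $o$ will be called an *advance*. Its excess is $\tau_{uv}+r_v(P^aw)(x)$, where $x$ is the last measurement at $v$ and $a$ is the age of $v$ on arrival. The second term is absent if $a=\infty$. The core has no short cycles, so $a\ge g$, and the excess has absolute value at most $3\delta$.
- Any other decision is a *fault*, and has excess at least $\eta$. For waiting, this is (1). For links of delay $D$, it holds when $D$ is large.

Fix a history, and let $A$ and $F$ be the expected numbers of remaining advances and faults. Each advance finds a state other than $o$ with probability at least $\rho/2$, and the next decision is then a fault or the final exit. Hence $\rho A/2\le F+1$. The expected total excess of the advances is thus at most $3\delta A\le0.3\eta(F+1)$ in absolute value.

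A continuation without faults has expected total excess at most $0.3\eta$. A continuation that begins with a fault has $F\ge1$, so its expected total excess is at least $\eta F-0.3\eta(F+1)\ge0.4\eta$. An optimal policy therefore makes no faults.

A policy without faults is described by the walk that it follows while it measures $o$. Its $t$-th advance takes place with probability $\prod_{j<t}q(a_j)$, and its expected initial potential is $\varphi_{u_0}-r_{u_0}$. This gives (2). □

### Proof of Lemma 3

We write $G_v$ as the sum of a small polynomial that produces the required costs and a polynomial that produces the required sum of coefficients.

Fix an integer $N$ with $\lambda^N\le\gamma^{10}$, and let $K=6000N$. Fix any positive even integer $L_0$. For a large integer $\ell$, let $L$ be the least multiple of $L_0$ that exceeds $\ell^2+\ell+2K$. Put

$$\Lambda=\lambda^L,\qquad z=\Lambda^N,\qquad \sigma=\gamma^L.$$

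Let $\kappa$ be any rational in $[\Lambda^{2K+1}/2,\Lambda^{2K+1}]$. All estimates below are for $\ell\to\infty$ and are uniform in $a\ge2$. For large $\ell$, the bounds on $L,\kappa,\sigma,z$ hold. So does (a), since $\gamma\le q(aL)\le1-\rho/2$. All terms of (c) vanish at $a=\infty$, so we take $a$ finite.

For $1\le k\le K$, Lemma 1 gives

$$m_k(a):=\frac{\omega(aL)\beta(aL)^{k-1}}{\omega(2L)\beta(2L)^{k-1}}=(1+o(1))\Lambda^{k(a-2)},\qquad m_k(2)=1 .$$

Choose rationals $\alpha=(1+o(1))z^{84}$ and $\alpha_k=(1+o(1))z^{8k+1}$, and define

$$h_{Y_p}=-\alpha\,m_{42N},\qquad h_{X_i}=c_i\alpha_{k_i}m_{k_iN}.$$

Let $h_v=0$ for the other vertices. These functions agree with the table. Since $\beta=(q-\gamma)/\rho$, the formulas define rational polynomials $A_v$ of degree less than $K$ such that

$$\omega(aL)A_v(q(aL))=\kappa\bigl(b_vm_K(a)+h_v(a)\bigr).$$

The coefficients of $A_v$ are $O(\kappa\Lambda^{-2K})=o(1)$.

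Now regard $\beta=(q-\gamma)/\rho$ as a polynomial in the variable $q$, and put

$$Q(q)=\beta^{2K}\cdot\frac{\beta-\beta(2L)}{1-\beta(2L)}\cdot\frac{\beta-\beta(6L)}{1-\beta(6L)},$$

$$B(q)=\frac1\ell\,(1+q+\cdots+q^{\ell-1})(1+q+\cdots+q^{\ell^2-1}).$$

The polynomial $Q$ has fixed degree and bounded coefficients, and $Q(1)=1$. The coefficients $B_j$ of $B$, extended by zeros, lie in $[0,1]$ and satisfy $|B_j-B_{j-1}|\le1/\ell$. The $j$-th coefficient of $QB$ is therefore

$$B_j+\sum_iQ_i(B_{j-i}-B_j)=B_j+O(1/\ell).$$

Also $B(1)=\ell^2$ and $\deg QB<L$.

Let $L_v$ be $L-\kappa$ for guards and $L$ otherwise, and define

$$G_v=A_v+t_vQB,\qquad t_v=\frac{L_v-A_v(1)}{\ell^2}=1+o(1). \tag{7}$$

Then (b) holds, and for large $\ell$ all coefficients of $G_v$ lie in $[-\eta,1+\eta]$. The error in (c) is

$$\varepsilon_v(a)=b_v\bigl(m_K(a)-\mathbf 1_{a=2}\bigr)+t_v\,\omega(aL)\,(QB)(q(aL))/\kappa .$$

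The first term vanishes at $a=2$, and it vanishes identically for idle $v$. For $a\ge3$ it is $O(\Lambda^{K(a-2)})=O(z^{2000a})$. The second term vanishes at $a=2$ and $a=6$. Since $B(q(aL))\le1/(1-q(aL))\le2/\rho$, this term is $O(\Lambda^{(2K+1)(a-1)})=O(z^{6000a})$. Thus $|\varepsilon_v(a)|\le z^{1000a}$ for all sufficiently large $\ell$. □

### Proof of Lemma 4

Let $\psi_t=1$ if $v_t$ is a guard of age 2, and $\psi_t=0$ otherwise. The sum $\sum_{t\ge1}S_t(s(a_t)\psi_t-\psi_{t-1})$ telescopes to zero. Adding it to (3) gives $J=\sum_{t\ge1}S_t(p_t+\zeta_t)$, where

$$p_t=\theta(v_{t-1},v_t)+b_{v_t}\mathbf 1_{a_t=2}+s(a_t)\psi_t-\psi_{t-1}.$$

We evaluate $p_t$ for each kind of step. Recall that age 2 arises only between a guard and its clock.

1. A step from an idle vertex has $p_t=0$.
2. A step from a guard to its successor has $p_t=1-\psi_{t-1}$. This is 0 if the call was just completed, and 1 if it was skipped.
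3. A step from a guard to its clock has $p_t=2\cdot\mathbf 1_{a_t=2}-\psi_{t-1}$. If $\psi_{t-1}=1$, the call is being repeated, so $a_t=2$ and $p_t=1$. Otherwise $p_t\ge0$, with equality on a regular walk.
4. A step from a clock back to the calling guard has $p_t=1-(1+s(2))+s(2)=0$. A step to any other guard has $p_t=1$.

So $p_t\ge0$ always, $p_t=0$ along regular walks, and $p_t=1$ at the first irregular step.

By Lemma 3, $|\zeta_t|\le z$ and $S_{t+1}\le S_t/2$. If the first irregular step is $t$, the terms from $t$ on sum to at least $S_t(1-2z)$. For a regular continuation of the same prefix they sum to at most $2zS_t$, which is smaller. □

### Proof of Lemma 5

Consider a regular walk. Let $U_n$ be the sum of $S_t\zeta_t$ from the first step of phase $n$ onward, divided by the weight $S_t$ of that step. Write $T=T_{n-1}$ and $T'=T_n$. Let $i$ and $i'$ be the control states of phases $n$ and $n+1$, and put $\mu=\mu_i$. The residue in $i$ is that of $T$, so $\mu T$ is an integer.

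*The cost of one phase.* The ring was not visited in the previous phase, which had another tag. The first visit to each ring vertex in this phase thus has age at least $T$. Later visits have age 6 and cost nothing. The ring therefore contributes an amount $U_{\rm ring}$ with $|U_{\rm ring}|\le2z^{1000T}$. If the phase never ends, then $U_n=U_{\rm ring}$. Otherwise

$$U_n=U_{\rm ring}+\Omega(T')\,Z.$$

Here $\Omega(T')$ is the product of the factors $s$ over the ring steps. For a fixed past, it decreases with $T'$ and is at least $\sigma^{T'}$. The term $Z$ consists of the nine steps of the calls, with weights in $[\sigma^8,1]$, and of $U_{n+1}$, with a weight in $(0,1]$.

The ages during the calls are as follows.

- Each guard has age at least $T'$ on its first visit, and age 2 on its second.
- Clock $X_i$ was visited at the next-to-last step of the previous phase or preamble, so its age is $T'-6$.
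- Clock $Y_p$ has age $T+T'$.
- Because of the tags, clock $X_{i'}$ was not visited in the two previous phases. Its age is at least $T+T'$, and may be infinite.

Since $T'\ge10$, each of the nine errors is at most $z^{400T'}$ in absolute value, and their weighted sum is at most $2z^{400T'}$. Put

$$A=z^{k_iT'+1},\qquad E=z^{42(T+T')},\qquad\text{so that}\quad A/E=z^{1+(42/\mu)(T'-\mu T)} .$$

Lemma 3 now gives

$$Z\ge\tfrac12\sigma^8A-2E-2z^{400T'}+\min\{0,U_{n+1}\}, \tag{8}$$

$$Z\le4A-\tfrac12\sigma^8E+4z^{44(T+T')}+2z^{400T'}+\max\{0,U_{n+1}\}. \tag{9}$$

Below we repeatedly use $z\le\sigma^{10}\le\sigma^8/16$.

*A bound on future gains.* We claim that every regular walk satisfies

$$U_n\ge-z^{100T_{n-1}}\quad\text{for all }n. \tag{10}$$

The series converge absolutely. It therefore suffices to drop all terms after an arbitrary phase and use backward induction. The claim is clear for a phase that never ends.

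Assume that $U_{n+1}\ge-z^{100T'}$. Since $A\ge z^{60T'+1}$, we have $3z^{100T'}\le\sigma^8A/4$. Then (8) gives $Z\ge\sigma^8A/4-2E$. If $T'<\mu T$, then $A\ge E/z$, because $42/\mu\ge2$. Hence

$$Z>0\ \text{ if }T'<\mu T,\qquad Z\ge-2E\ \text{ in all cases}. \tag{11}$$

If $T'\ge\mu T$, then $T'\ge2T$ and $E\le z^{126T}$. In every case $U_n\ge-2z^{1000T}-2z^{126T}\ge-z^{100T}$. This proves (10), and with it (11) for all regular walks.

*The best length.* Fix the walk up to the start of phase $n$. Let $\Gamma$ be the value of $\Omega(T')E$ at $T'=\mu T$. Since $\mu\le21$,

$$\Gamma\ge\sigma^{21T}z^{924T}\ge z^{927T}.$$

Take any continuation with $T'\ne\mu T$, including $T'=\infty$. By (11) and the monotonicity of $\Omega$,

$$U_n\ge-2z^{1000T}-2z^{42}\Gamma\ge-z\Gamma .$$

Now take $T'=\mu T$, and then stay in the next ring forever. In this case $A=zE$ and $U_{n+1}\le2z^{1000T'}$, and the last three terms of (9) sum to at most $zE$. Therefore

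$$U_n\le2z^{1000T}+(5z-\tfrac12\sigma^8)\Gamma\le(6z-\tfrac12\sigma^8)\Gamma\le-2z\Gamma .$$

This is strictly better than every continuation with $T'\ne\mu T$.

A minimizing walk exists by Lemma 2, and it is regular by Lemma 4. We have shown that it satisfies $T_n=\mu_iT_{n-1}$ in every phase. Starting from $T_0=49$ and $i_1$, this determines the walk and reproduces the run of the machine. □

### Proof of Theorem 2

Memoryless nodes were used only in the private subnetworks. We replace them by networks in which all nodes carry $P$. For two states we have $\beta(a)=\omega(a)=\lambda^a$, and $\Phi(u,x)=\varphi_u-r_u/\rho$ for $x\ne o$. Either state may serve as $o$.

Write $\lambda=b/c$ in lowest terms. Let $R$ be the ring of rationals whose denominators are coprime to $bc$. Let $\mathcal V$ be the set of rationals $\xi$ such that, for some integer $n$, the number $\xi+n$ is the value of a network in which all nodes carry $P$. Adding a first link of constant delay then realizes every larger $n$. We show in three steps that $R\subseteq\mathcal V$.

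1. *$\mathcal V$ is an additive group containing $\mathbb Z$.* Joining two networks in series adds their values. If $\xi$ has denominator $M$, then $-\xi$ and $(M-1)\xi$ differ by an integer.

2. *$\mathcal V$ is closed under multiplication by $\gamma$ and $\rho$.* Let $\xi\in\mathcal V\cap[0,1]$, and take networks of values $n+\xi$ and $n$. Add a source whose link to the first has delay 1 in state $o$ and delay 3 otherwise. Give it a link to the second with these delays reversed. Taking the short link at once costs at most $n+2$, and every other decision costs at least $n+2$. The value is therefore $n+1+\gamma\xi$. The elements of $\mathcal V\cap[0,1]$ generate $\mathcal V$, so $\gamma\mathcal V\subseteq\mathcal V$. The same follows for $\rho=1-\gamma$.

3. *$\mathcal V$ contains $1/M$ whenever $M$ is coprime to $bc$.* Apply Lemma 2 to a cycle of $n$ nodes, with $n$ large, $r_u=1$ and $\varphi_u=1+1/\rho$. Its exit links lead directly to $v_d$. The delay is one plus the number of measurements of $o$, so the value is

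$$1+\sum_{j=1}^{n-1}\gamma^j+\frac{\gamma^n}{\rho(1-\lambda^n)} .$$

By steps 1 and 2, $\gamma^n/(1-\lambda^n)\in\mathcal V$. Exchanging the two states gives $\rho^n/(1-\lambda^n)\in\mathcal V$. Every term in the expansion of $(\gamma+\rho)^{2n}=1$ contains $\gamma^n$ or $\rho^n$. Hence $\mathcal V$ contains $1/(1-\lambda^n)=c^n/(c^n-b^n)$. This fraction is in lowest terms, so $1/(c^n-b^n)\in\mathcal V$. By Euler's theorem, $M$ divides $c^n-b^n$ for arbitrarily large $n$.

It remains to arrange that all the required values lie in $R$. Let $p$ be the numerator of $\rho$, and put $p^*=p^{2K+3}$, with $K$ as in the proof of Lemma 3. That proof allows us to take $L_0=2p^*$, and to take $\ell$ coprime to $bc$. The finitely many rational polynomials $A_v/\kappa$ do not depend on $\kappa$, and every nonzero integer multiple of $R$ is dense in the reals. We can therefore choose $\kappa$ so that $\kappa$ and all coefficients of the $A_v$ lie in $p^*R$. Then $t_v\in p^*R$ and $B\in R[q]$.

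The polynomial $p\beta=p(q-\gamma)/\rho$ has integer coefficients. For $j=2,6$,

$$\frac{\beta-\lambda^{jL}}{1-\lambda^{jL}}=\frac{c^{jL}\beta-b^{jL}}{c^{jL}-b^{jL}},$$

and the last denominator is coprime to $bc$. Hence $p^{2K+2}Q\in R[q]$. By (7), every $r_{v,j}$ lies in $pR$. Consequently $r_{v,j}/\rho$ and $\varphi_{v,j}$ lie in $R$.

The finitely many required values $\varphi_{v,j}-r_{v,j}/\rho-1$ thus belong to $\mathcal V$. For a sufficiently large integer $\Phi_0$, all of them are realized by networks in which every node carries $P$. The new source has constant delays, so it may carry $P$ as well. The proof of Theorem 1 now applies without change. □
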